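# Low Frequencies of Prediction Errors for Arbitrary Designs in a Bounded Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a weakly stationary random field whose spectral density is of order $|\omega|^{-\alpha}$ at high frequencies. Stein (1999) bounded the fraction of the variance of a prediction error that comes from low frequencies when the region is an interval, $\alpha=2n$, and $n-1$ derivatives are observed at every site. We treat smooth bounded regions in $\mathbb R^d$, all real $\alpha>d$ and all finite designs, assuming that the density is smooth and asymptotically homogeneous at high frequencies. The largest such fraction is bounded by an explicit integral of the distance to the design. If $\alpha$ is not an even integer, this integral gives the exact order for every design and every frequency cutoff above a fixed constant. On an interval with $\alpha=2n$, we obtain Stein's bound, with a nonexplicit constant, under weaker assumptions and with derivatives observed only at the endpoints. In that setting we prove his conjectures on prediction under an incorrect spectral density, and we show that the conjectured rates are best possible.

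*AMS subject classifications.* Primary 62M20; secondary 62M40, 41A25.

*Key words and phrases.* Boundary effects, fixed-domain asymptotics, kriging, misspecified spectral density, Wiener–Hopf factorization.

## 1. Introduction

When a random field is densely observed, its low frequencies should contribute little to the errors of optimal linear predictors. Stein (1999) made this principle quantitative. He obtained an exact result for observations on an infinite lattice and an upper bound, his Theorem 3, for certain designs on an interval. This paper studies the same question for general designs in a bounded region.

Let $Z$ be a mean 0 weakly stationary field with spectrum $F$. A prediction error $\sum a_jZ(x_j)$ has variance $\int|V|^2\,dF$, where $V(\omega)=\sum a_je^{-i\omega\cdot x_j}$. Write $M(r)$ for the largest fraction of this integral that can come from $|\omega|\le r$, over all errors of optimal linear predictors of predictands in the region. Suppose the spectral density is of order $|\omega|^{-\alpha}$. On an infinite lattice with spacing $h$, $M(r)$ is of order $(rh)^\alpha$ for $1\le r\le 1/h$. Stein's Theorem 3 gives the same upper bound on an interval, under a smoothness condition on the covariance, if $\alpha=2n$ and $Z,Z',\dots,Z^{(n-1)}$ are observed at every site.

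An example shows that the lattice rate is unusual on a bounded region. Take the density $(1+\omega^2)^{-\alpha/2}$ and observe $Z$ at $0,h,2h,\dots,1$. For $r$ between a fixed constant and $1/h$, our results show that $M(r)$ has order $(rh)^2$ if $\alpha=2$, and order $rh$ for every other $\alpha>1$. Further smoothness does not help, because predictions near the endpoints dominate. Crowding the sites toward the endpoints restores the order $(rh)^\alpha$ without any derivative observations.

Theorem 1 in Section 2 is the main result. It applies to smooth bounded regions in any dimension and to densities that are smooth and asymptotically homogeneous at high frequencies. It bounds $M(r)$ by a geometric functional of the design, and gives a matching lower bound for every design when $\alpha$ is not an even integer. Theorem 2 in Section 3 treats $\alpha=2n$ on an interval under assumptions weaker than Stein's. For even $\alpha$ and $d\ge2$, our bounds match for evenly spread designs, but we do not determine the order for all designs. Unlike Stein's, our constants are not explicit.

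Section 4 considers predictions computed from a density $f_1$ when the true density is $f_0$ and $f_1/f_0=1+O(|\omega|^{-\gamma})$. In the setting of his Theorem 3, with $N$ sites and gaps $O(1/N)$, Stein bounded the relative loss of efficiency by $O(N^{-4\gamma n/(2n+\gamma)})$ for $\gamma<2n$. He made three conjectures: that the rate is $N^{-\min(2n,2\gamma)}$, that no bounds on the densities are needed at low frequencies, and that $f_1$ may be nonintegrable at the origin, as it is for spline interpolation. Corollary 2 proves these statements and removes his logarithmic factors. Corollary 3 shows that the rates are sharp, and with Theorem 1 it gives rates in higher dimensions. Section 5 and the Appendix prove Theorem 1.

Optimal linear prediction is also known as simple kriging, and it is dual to kernel interpolation. On the statistical side, Kirchner and Bolin (2022) give necessary and sufficient conditions for uniform asymptotic optimality under an incorrect model, but not rates. On the interpolation side, Schaback (2018) and Karvonen, Santin and Wenzel (2025) show that improved rates for smooth functions depend on hidden boundary conditions. For surface splines of integer order, Johnson (2001) showed that smooth functions gain only half an order on a smooth bounded domain, and Hangelbroek (2008) recovered the full order on the disc by refining near the boundary. These are the counterparts of the two rates in our example.

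Krieg and Sonnleitner (2024) characterize the quality of arbitrary point sets for Sobolev approximation by unweighted norms of the distance to the set, and our covering argument is a variant of theirs. The boundary analysis uses the factorization method of Vishik and Eskin [Eskin (1981); see also Grubb (2015)]. We know of no earlier two-sided bound on $M(r)$ for arbitrary designs, or earlier proof of Stein's three conjectures.

## 2. Observations on a bounded region

Let $D\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary, an interval if $d=1$. Let $K(x)=\int e^{i\omega\cdot x}F(d\omega)$ be the covariance function. We assume that, for some $R\ge1$ and $\alpha=2s>d$, the spectrum has a density $f$ on $|\omega|>R$ with

$$f(\omega)\asymp|\omega|^{-\alpha},\qquad|\omega|>R.\tag{2.1}$$

On $|\omega|\le R$, $F$ may be any finite symmetric measure. The constants in $\lesssim$ and $\asymp$ may depend on $D$, the spectra, fixed exponents and constants in the hypotheses. They never depend on the design, the predictand or $r$.

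Write $\|\cdot\|_t$ for the norm of the Sobolev space $H^t=H^t(\mathbb R^d)$, $(u,g)$ for the pairing of real distributions and functions, and $\hat u(\omega)=\int e^{-i\omega\cdot x}u(x)\,dx$. The following standard fact is the reason that no assumption is needed at low frequencies.

**Lemma 1.** *Fix $t\in\mathbb R$ and a multi-index $\nu$. For $u\in H^t$ supported in $\bar D$,*

$$\sup_{|\omega|\le R}|\partial^\nu\hat u(\omega)|^2\lesssim\|u\|_t^2\lesssim\int_{|\omega|>R}|\hat u|^2|\omega|^{2t}\,d\omega .$$

*Proof.* For the first inequality, pair $u$ with $(-ix)^\nu e^{-i\omega\cdot x}$ times a cutoff function. If the second fails, there are $u_j$ of norm 1 for which the integral tends to 0. A subsequence converges weakly. The limit has an entire Fourier transform that vanishes for $|\omega|>R$, so it is 0. Hence $\hat u_j\to0$ boundedly on $|\omega|\le R$ along the subsequence, and $\|u_j\|_t\to0$, a contradiction. □

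Let $\mathscr V$ consist of the elements of $H^{-s}$ supported in $\bar D$, with inner product $\langle u,v\rangle_F=\int\hat u\bar{\hat v}\,dF$. By Lemma 1, $\|u\|_F\asymp\|u\|_{-s}$ on $\mathscr V$. The space $C_c^\infty(D)$ is dense in $\mathscr V$ [McLean (2000), Theorem 3.29]. By duality, so is the span of the point masses $\delta_x$, $x\in\bar D$. Identifying $Z(x)$ with $\delta_x$ thus identifies $\mathscr V$ with the space of all linear predictands on $\bar D$.

A *design* is a set $X\subset\bar D$ of $N\ge1$ sites, together with a subspace $\mathscr O\subset\mathscr V$ that contains $\delta_x$ for $x\in X$ and whose elements are supported in $X$. Thus $Z$ is observed on $X$, possibly with some mean square derivatives. The errors of optimal predictors form the orthogonal complement $\mathscr E$ of $\mathscr O$ in $\mathscr V$, and

$$M(r)=\sup\Big\{\int_{|\omega|\le r}|\hat e|^2\,dF:\ e\in\mathscr E,\ \|e\|_F=1\Big\}.$$

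Let $d_X(x)$ and $\rho(x)$ be the distances from $x$ to $X$ and to $\partial D$, and let $h=\max_{\bar D}d_X$. With $B(z,\ell)$ denoting an open ball, define

$$\mu(x,\ell)=\min\Big\{1,\ r\ell+\frac{\ell}{\rho(x)}\Big\},\qquad
\Phi(r)=\sup_{z\in\bar D}\ r^d\int_{D\cap B(z,1/r)}\mu(x,d_X(x))^\alpha\,dx,$$

where $\mu=1$ on $\partial D$. The integrand compares the local spacing of the design with the smaller of the wavelength $1/r$ and the distance to the boundary. Note that $\Phi(r)\asymp\Phi(r')$ when $r\asymp r'$. Also, $\Phi(r)\asymp1$ when $r\ge1$ and $rh\gtrsim1$, as one sees by taking $z$ with $d_X(z)=h$.

For Theorem 1 we also assume that there are $\varepsilon>0$ and a positive function $f_*$, smooth off the origin and homogeneous of degree $-\alpha$, such that for every multi-index $\nu$,

$$|\partial^\nu(f-f_*)(\omega)|\le C_\nu|\omega|^{-\alpha-\varepsilon-|\nu|},\qquad|\omega|>R.\tag{2.2}$$

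Matérn densities of any smoothness, with or without geometric anisotropy, satisfy (2.1) and (2.2). So do finite sums of them.

**Theorem 1.** *Suppose (2.1) and (2.2) hold. There is $r_0$ such that, for every design and all $r\ge r_0$,*

$$\min(1,rN^{-1/d})^\alpha+\int_{\partial D}\min(1,rd_X)\,dS\ \lesssim\ M(r)\ \lesssim\ \Phi(r),\tag{2.3}$$

*where $dS$ is surface measure (counting measure if $d=1$). If $\alpha$ is not an even integer, then for every design and all $r\ge r_0$,*

$$M(r)\asymp\Phi(r).\tag{2.4}$$

The proof is in Section 5. A restriction on $r$ is needed for the lower bounds because $F$ may vanish near the origin. The case $\alpha=2$ of the example in Section 1 shows that (2.4) can fail for even $\alpha$. Since $\Phi$ depends only on the sites, derivative observations do not change the order of $M(r)$ when $\alpha$ is not even.

**Corollary 1.** *Suppose (2.1) and (2.2) hold and $r\ge r_0$.*

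*(i) Every design has $M(r)\lesssim rh$. If the sites are separated by a fixed multiple of $h$, and either $d\ge2$ or $\alpha$ is not an even integer, then $M(r)\asymp\min(1,rh)$.*

*(ii) Let $D=(0,1)$ and fix $q>\alpha$. The sites $\frac12(j/J)^q$ and $1-\frac12(j/J)^q$, $0\le j\le J$, give $M(r)\asymp\min(1,r/N)^\alpha$.*

*(iii) If $d\ge2$, every design has $M(r)\gtrsim\min(1,rN^{-1/(d-1)})$.*

Part (ii) attains the bound of Stein's Theorem 3 for every real $\alpha>1$, using values of $Z$ alone. Part (iii) shows that the lattice rate $(rN^{-1/d})^\alpha$ is unattainable at fixed $r$ when $d\ge2$, even with derivatives.

*Proof.* We have $\mu(x,d_X(x))\le rh+\min\{1,h/\rho(x)\}$. Since $\alpha>1$, integration gives $\Phi(r)\lesssim rh$ when $rh\le1$. Now let the sites be separated. If $d\ge2$, only $O(h^{1-d})$ of them lie within $h$ of $\partial D$, so $d_X\gtrsim h$ on half of $\partial D$ and (2.3) applies. If $d=1$, then $d_X\gtrsim h\ge\rho$ on half of the interval of length $h$ at an endpoint, and (2.4) applies.

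In (ii), $d_X\lesssim N^{-1}\rho^{1-1/q}$, so

$$\Phi(r)\lesssim(r/N)^\alpha+rN^{-\alpha}\int_0^{2/r}x^{-\alpha/q}\,dx\lesssim(r/N)^\alpha .$$

The lower bound is in (2.3). For (iii), any $N$ sites leave $d_X\gtrsim N^{-1/(d-1)}$ on half of $\partial D$. □

The rest of this section collects tools that require only (2.1). Write $Ku=K*u$, so that $\langle u,v\rangle_F=(v,Ku)$. By (2.1) and Lemma 1, $\|Ku\|_{H^{t+2s}(D)}\lesssim\|u\|_t$ for $u$ supported in $\bar D$. For $G\in H^s$, let $u_G\in\mathscr V$ represent the functional $v\mapsto(v,G)$. It is the unique solution in $\mathscr V$ of $Ku=G$ on $D$, and $\|u_G\|_{-s}\lesssim\|G\|_s$. To extend functions from a domain we use the operator of E. M. Stein [(1970), Chapter VI], which is bounded on all Sobolev spaces of nonnegative order.

Let $\sigma(u)$ be the $F$-distance from $u$ to $\mathscr O$, which is the standard deviation of the prediction error for $u$. Let $\mathscr O^\circ$ be the annihilator of $\mathscr O$ in $H^s$. By duality,

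$$\sigma(u_G)=\sup_{e\in\mathscr E,\ \|e\|_F=1}(e,G),\qquad
\sigma(u)\asymp\sup_{g\in\mathscr O^\circ,\ \|g\|_s=1}(u,g).\tag{2.5}$$

Every $g\in\mathscr O^\circ$ vanishes on $X$, and every $g\in H^s$ that vanishes near $X$ lies in $\mathscr O^\circ$. For functions with disjoint supports,

$$\Big\|\sum g_i\Big\|_s^2\lesssim\sum\|g_i\|_s^2 .\tag{2.6}$$

For noninteger $s$ this follows from the double integral form of the norm, since at most two of the $g_i$ contribute at any pair of points.

Fix $k>0$ and put $\|G\|_{(r)}=\|G\|_s+r^{-k}\|G\|_{s+k}$. Let $G_{>t}$ be the part of $G$ with frequencies $|\omega|>t$. Part (a) of the next lemma is a form of inequality (3.1) of Stein (1999), and part (b) is a converse.

**Lemma 2.** *(a) For $r\ge1$, $M(r)^{1/2}\lesssim\sup\{\sigma(u_G):\|G\|_{(r)}\le1\}$.*

*(b) Let $r\ge R$, $\lambda\ge1$, and $G\in H^{s+k}$ with $\|G\|_s\lesssim1$. There is $G'$ such that, with constants independent of $\lambda$,*

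$$\|G'\|_{(r)}\lesssim r^{-k}\|G_{>\lambda r}\|_{s+k}+\lambda^{-1},\qquad\sigma(u_G-u_{G'})\lesssim M(\lambda r)^{1/2}.$$

*Proof.* (a) Given $e\in\mathscr E$, let $I=\int_{|\omega|\le r}|\hat e|^2dF$ and $G(x)=\int_{|\omega|\le r}e^{i\omega\cdot x}\hat e\,dF$. Multiply the part of $G$ coming from $|\omega|\le R$ by a fixed cutoff equal to 1 near $\bar D$. Then $\|G\|_{(r)}\lesssim I^{1/2}$ and $(e,G)=I$. Apply (2.5).

(b) Put $t=s+k+1$. By Lemma 1, the functional $u\mapsto(u,G-G_{>R})$ on $C_c^\infty(D)$ is bounded by a constant times $(\int_{|\omega|>R}|\hat u|^2|\omega|^{-2t}d\omega)^{1/2}$. Hence $G-G_{>R}$ agrees on $D$ with a function $H$ that has $\|H\|_t\lesssim1$ and no frequencies below $R$. Set $\tilde G=G_{>R}+H$ and $G'=\tilde G_{>\lambda r}$. The first bound follows. The second follows from (2.1), (2.5) and the Cauchy–Schwarz inequality, because $u_{\tilde G}=u_G$ and $\tilde G-G'$ has its frequencies in $R\le|\omega|\le\lambda r$. □

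**Lemma 3.** *Fix a closed cube $Q\subset D$. For every design and all $r$ above a constant, there are smooth $u$ and $g$ supported in $Q$, with $g$ vanishing near $X$, such that $\|u\|_t\lesssim r^{s+t}$ for each $t\ge-s-1$ and*

$$(u,g)\gtrsim1,\qquad\|g\|_0\lesssim r^{-s},\qquad\|g\|_s\lesssim\min(1,rN^{-1/d})^{-s}.$$

*Proof.* Some cube of side $2/r$ in $Q$, with center $x_0$, contains $O(Nr^{-d})$ sites. Take $u(x)=r^{s+d/2}U(r(x-x_0))$, where $U\in C_c^\infty((-1,1)^d)$ equals 1 on $[-\frac12,\frac12]^d$ and has vanishing moments of order at most $s+1$. Divide the central cube of side $1/r$ into cells of side $\ell\asymp\min(N^{-1/d},1/r)$, so that at least half of the open cells contain no site. Let $g$ be the sum of scaled copies of a fixed nonnegative bump, one of height $r^{d/2-s}$ in each empty cell. The bounds follow from scaling and (2.6). □

## 3. Observations on a finite interval

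Let $D=(0,1)$ and $\alpha=2n$ for a positive integer $n$. In place of (2.2), assume only that

$$K|_{(0,1)}\in H^{3n-1}(0,1).\tag{3.1}$$

Conditions (3.2) and (3.3) of Stein (1999) imply our (2.1) and (3.1).

List the observations as $0\le x_1\le\dots\le x_N\le1$, with $N\ge n$. A site may be listed $j\le n$ times, meaning that $Z,\dots,Z^{(j-1)}$ are observed there. Counting in this way changes $N$ by a factor of at most $n$. Define

$$T=x_n+(1-x_{N+1-n}),$$

which measures how far one must go from the endpoints to collect $n$ observations at each end.

**Theorem 2.** *Suppose (2.1) holds with $\alpha=2n$, and (3.1) holds. Then*

$$\min\{1,(r/N)^{2n}+rT\}\ \lesssim\ M(r)\ \lesssim\ (rh)^{2n}+rT,\tag{3.2}$$

*where the upper bound holds for $r\ge1$ and the lower bound for all $r$ above a constant. Furthermore,*

$$\|e\|_{-2n}^2\lesssim(h^{2n}+T)\,\|e\|_{-n}^2\qquad\text{for all }e\in\mathscr E.\tag{3.3}$$

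Stein's designs have $T=0$, so (3.2) contains his bound up to the value of the constant. Derivatives at interior sites are not needed. When $h\lesssim1/N$, the two sides of (3.2) determine the order of $M(r)$, and the bound $M(r)\lesssim(rh)^{2n}$ holds for all $r\geq 1$ if and only if $T\lesssim h^{2n}$. Inequality (3.3) controls all frequency bands at once, which is what removes the logarithms in Section 4.

*Proof.* We first solve $Ku=G$ on $(0,1)$, for $G\in H^{2n}$, in the form used in Stein's Appendix:

$$u=\varphi+\sum_{j=0}^{n-1}\big(a_j\delta_0^{(j)}+b_j\delta_1^{(j)}\big),\qquad\varphi\in L^2(0,1).\tag{3.4}$$

By (2.1), $K\in C^{2n-2}(\mathbb R)$. With (3.1), this gives $K^{(2n)}=q\delta_0+K_*$ on $(-1,1)$, where $K_*\in L^2$. Convolution with $K_*$ is compact on $L^2(0,1)$. So, for an orthonormal sequence $\varphi_i\in C_c^\infty(0,1)$,

$$\|\varphi_i^{(n)}\|_F^2=(-1)^n\{q+(K_**\varphi_i,\varphi_i)\}\to(-1)^nq .$$

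The left side is bounded below by Lemma 1, so $q\ne0$.

By (3.1), $K^{(j)}\in H^{2n}(0,1)$ for $j<n$. Hence $(\varphi,a,b)\mapsto Ku$ is bounded from $L^2(0,1)\times\mathbb R^{2n}$ to $H^{2n}(0,1)$. Identify the second space with the first by recording the derivative of order $2n$ and the lower derivatives at 0. The map is then $q$ times the identity plus a compact operator. It is injective, since $Ku=0$ on $D$ implies $\|u\|_F=0$. By the Fredholm alternative it is an isomorphism.

Take $k=n$, $r\ge1$ and $\|G\|_{(r)}\le1$. Then $u_G$ has the form (3.4), with $\|\varphi\|_0\lesssim r^n$ and $\|u_G\|_{-n}\lesssim1$. Let $\theta\in C_c^\infty(-1,1)$ equal 1 on $[-\frac12,\frac12]$. Pairing $u_G$ with $x^j\theta(rx)$ and with its reflection about $1/2$ gives $|a_j|+|b_j|\lesssim r^{n-j-1/2}$. Thus, for all $G\in H^{2n}$ and $g\in H^n$,

$$|(u_G,g)|\lesssim\|G\|_{(r)}P_r(g),\tag{3.5}$$

where

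$$P_r(g)=r^n\|g\|_{L^2(0,1)}+\sum_{j<n}r^{n-j-1/2}\{|g^{(j)}(0)|+|g^{(j)}(1)|\}.$$

Let $g\in\mathscr O^\circ$. If a closed interval $I$ contains $n$ of the $x_i$, Rolle's theorem gives

$$\sup_I|g^{(j)}|\le|I|^{n-j-1/2}\|g^{(n)}\|_{L^2(I)},\qquad j<n.$$

Dividing $[0,1]$ into such intervals of length $O(h)$ yields $\|g\|_{L^2(0,1)}\lesssim h^n\|g\|_n$. Using also $I=[0,x_n]$ and $I=[x_{N+1-n},1]$, we get

$$P_r(g)\lesssim\{(rh)^n+(rT)^{1/2}\}\|g\|_n\qquad\text{if }rT\le2 .$$

With (2.5) and Lemma 2(a), this proves the upper bound in (3.2), which is trivial if $rT>2$. Taking $r=1$ gives $|(e,G)|\lesssim(h^n+T^{1/2})\|e\|_F\|G\|_{2n}$, which is (3.3).

For the lower bound, suppose we have $G$ and $g\in\mathscr O^\circ$ such that

$$\|G\|_n\lesssim1,\qquad|(u_G,g)|\gtrsim1,\qquad P_r(g)\lesssim1,$$

and such that $r^{-n}\|G_{>\lambda r}\|_{2n}\to0$ as $\lambda\to\infty$, uniformly in $r$ and the design. For a large fixed $\lambda$, (3.5) shows that the function $G'$ of Lemma 2(b) satisfies $|(u_G-u_{G'},g)|\gtrsim1$. Hence $M(\lambda r)\gtrsim\|g\|_n^{-2}$. We apply this twice.

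First take $u$ and $g$ from Lemma 3 and let $G$ extend $Ku|_D$. Then $\|G\|_{2n+1}\lesssim r^{n+1}$, so the conditions hold and $M(\lambda r)\gtrsim\min(1,r/N)^{2n}$.

Next take

$$u=r^{1/2}\frac{d^n}{dx^n}\{1_{x>0}\,\theta(rx)\}=r^{1/2}\delta_0^{(n-1)}+\varphi .$$

Here $\|u\|_{-n}\lesssim1$, $\|\varphi\|_1\lesssim r^{n+1}$, and $\varphi$ vanishes for $x\le1/(2r)$. The extension of $Ku|_D$ is $G=r^{1/2}G_0+G_1$, where $G_0\in H^{2n}$ is fixed and $\|G_1\|_{2n+1}\lesssim r^{n+1}$. So the conditions on $G$ hold.

Suppose $\tau=\min\{x_n,1/(2r)\}$ is positive. At most $n-1$ of the $x_i$ lie in $[0,\tau)$. Choose a monic polynomial $p$ of degree $n-1$ whose roots lie in $[0,\tau)$ and include these $x_i$, with multiplicity. Then $g(x)=r^{-1/2}p(x)\theta(x/\tau)$ lies in $\mathscr O^\circ$, and

$$|(u,g)|=(n-1)!,\qquad P_r(g)\lesssim1,\qquad\|g\|_n^2\lesssim(r\tau)^{-1}.$$

Hence $M(\lambda r)\gtrsim\min(1,rx_n)$. The other endpoint is symmetric. Replacing $r$ by $r/\lambda$ completes the proof. □

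## 4. Incorrect spectral densities

Return to a general $D$. Let $F_0$ be the true spectrum and $F_1$ the presumed one. Suppose both satisfy (2.1) and that, for some $\gamma>0$,

$$|f_1(\omega)/f_0(\omega)-1|\lesssim|\omega|^{-\gamma},\qquad|\omega|>R.\tag{4.1}$$

Write $\mathscr E_i$ and $M_i$ for $\mathscr E$ and $M$ under $F_i$. For a predictand in $\mathscr V\setminus\mathscr O$, let $e_i$ be the error of the predictor that is optimal under $F_i$. With suprema over all such predictands, put

$$L=\sup\frac{\|e_1-e_0\|_{F_0}^2}{\|e_0\|_{F_0}^2},\qquad
L'=\sup\frac{\big|\|e_1\|_{F_1}^2-\|e_1\|_{F_0}^2\big|}{\|e_1\|_{F_0}^2}.$$

Thus $L$ is the worst relative increase in mean squared error, and $L'$ is the worst relative error in the reported mean squared error. Define

$$J_i(t)=\sup_{0\ne e\in\mathscr E_i}\|e\|_{-s-t/2}^2\big/\|e\|_{-s}^2 .$$

We also consider the *intrinsic case*. Here $F_1$ may be infinite, provided $\int_{|\omega|\le R}|\omega|^{2l}\,dF_1<\infty$ for a given integer $l\ge1$. The predictor then minimizes $\|e_1\|_{F_1}$ subject to $e_1$ annihilating all polynomials of degree less than $l$. This case includes ordinary kriging. It also includes spline interpolation of degree $2n-1$, for which $f_1=c\,\omega^{-2n}$ and $l=n$.

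**Theorem 3.** *Under (2.1) and (4.1), for every design and for $i=0$ and $i=1$,*

$$L\lesssim J_i(2\gamma),\qquad L'\lesssim J_i(\gamma).$$

*In the intrinsic case, these bounds hold with $i=0$ once $h$ is sufficiently small.*

**Corollary 2.** *Let $D=(0,1)$ and $\alpha=2n$, and assume (2.1) and (4.1). Suppose at least one of the two covariance functions satisfies (3.1). For designs as in Section 3 with $T\lesssim h^{2n}$,*

$$L\lesssim h^{\min(2n,2\gamma)},\qquad L'\lesssim h^{\min(2n,\gamma)} .$$

*The same bounds hold in the intrinsic case if the true covariance satisfies (3.1) and $h$ is small.*

With $T=0$ and $h\lesssim1/N$, this proves the conjectures that follow Corollaries 1 and 2 of Stein (1999). His ordering condition $f_1\ge f_0$ is not needed. For the densities $(a^2+\omega^2)^{-n}$ and $(b^2+\omega^2)^{-n}$ with $n\ge2$, we get $L=O(N^{-4})$. The best bound reported there is the smaller of $N^{-3}$ and $N^{-4n/(n+1)}$.

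**Corollary 3.** *Let $F_0$ satisfy (2.1), let $\beta>0$, and consider a sequence of designs with $h\to0$.*

*(i) Suppose $M_0(r)\lesssim(rh)^\beta$ for $r\ge r_0$. For any $F_1$ satisfying (2.1) and (4.1),*

$$L\lesssim h^{\min(\beta,2\gamma)}(\log h^{-1})^{1\{\beta=2\gamma\}},\qquad
L'\lesssim h^{\min(\beta,\gamma)}(\log h^{-1})^{1\{\beta=\gamma\}}$$

*for small $h$.*

*(ii) Suppose $M_0(r)\asymp\min(1,rh)^\beta$ for $r\ge r_0$, and $N\lesssim h^{-d}$. For every $\gamma>0$, there is a fixed $F_1$ satisfying (2.1) and (4.1) with $L\gtrsim h^{\min(\beta,2\gamma)}$ for small $h$. There is also one with $L'\gtrsim h^{\min(\beta,\gamma)}$.*

By Theorem 2, part (ii) applies with $\beta=2n$ in the setting of Corollary 2 when the true covariance satisfies (3.1) and $h\lesssim1/N$. Those rates are therefore best possible. If $F_0$ satisfies (2.2), Corollary 1 shows that part (i) applies with $\beta=1$ to all designs in any dimension. Both parts then apply with $\beta=1$ to the separated designs of Corollary 1(i), and with $\beta=\alpha$ to the graded designs of Corollary 1(ii).

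*Proof of Theorem 3.* We use the usual perturbation argument for Galerkin projections. By (4.1) and Lemma 1, for $0\le t\le\gamma$,

$$|\langle u,v\rangle_{F_1}-\langle u,v\rangle_{F_0}|\lesssim\|u\|_{-s-t}\|v\|_{-s-\gamma+t}.\tag{4.2}$$

Let $v=e_i-e_{1-i}$, which lies in $\mathscr O$. The two orthogonality relations give

$$\|v\|_{F_{1-i}}^2=\langle e_i,v\rangle_{F_{1-i}}-\langle e_i,v\rangle_{F_i}\lesssim\|e_i\|_{-s-\gamma}\|v\|_{-s}.$$

Hence

$$\|e_1-e_0\|_{-s}\lesssim\|e_i\|_{-s-\gamma}.\tag{4.3}$$

By (4.2) and (4.3), the numerator of $L'$ is at most a constant times $\|e_1\|^2_{-s-\gamma/2}\lesssim\|e_i\|^2_{-s-\gamma/2}$. Equivalence of the norms gives $\|e_0\|_{-s}\asymp\|e_1\|_{-s}$, and both bounds follow.

In the intrinsic case, let $\mathscr V_l$ be the subspace of $\mathscr V$ that annihilates polynomials of degree less than $l$. For $u\in\mathscr V_l$, Taylor's formula and Lemma 1 give $|\hat u(\omega)|\lesssim|\omega|^l\|u\|_{-s-\gamma}$ on $|\omega|\le R$. So (4.2) and the equivalence of norms hold on $\mathscr V_l$.

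For small $h$, $X$ contains a small perturbation of a fixed unisolvent set for these polynomials. The moments of $e_0$ of order less than $l$ are $O(\|e_0\|_{-s-\gamma})$. Hence there is $v_0\in\mathscr O$ with $e=e_0-v_0\in\mathscr V_l$ and $\|v_0\|_{-s}\lesssim\|e_0\|_{-s-\gamma}$. Now $v=e-e_1$ lies in $\mathscr O\cap\mathscr V_l$, and

$$\|v\|_{F_1}^2=\langle e,v\rangle_{F_1}-\langle e,v\rangle_{F_0}-\langle v_0,v\rangle_{F_0}\lesssim\|e_0\|_{-s-\gamma}\|v\|_{-s}.$$

This gives (4.3) with $i=0$. Since $\|e_1\|_{F_0}\ge\|e_0\|_{F_0}$, the bounds follow as before. □

*Proof of Corollaries 2 and 3.* Hölder's inequality and (3.3) give $J_i(t)\lesssim h^{\min(2n,t)}$ for the model that satisfies (3.1). This proves Corollary 2. By Lemma 1, $J_0(t)\lesssim\sum_{j\ge0}2^{-jt}M_0(2^j)$, which proves Corollary 3(i).

For (ii), take $dF_1=(1+\psi)\,dF_0$ with $\psi$ even and $0\le\psi\le\frac14$. Write $\|\cdot\|$ for the norm of $L^2(F_0)$. Every $e\in\mathscr E_0$ is the error $e_0$ for the predictand $e$. For $v\in\mathscr O$,

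$$\langle e_0-e_1,v\rangle_{F_1}=I(e,v):=\int\psi\,\hat e\,\bar{\hat v}\,dF_0 .\tag{4.4}$$

Taking $v=e_0-e_1$ gives $\|\hat e_0-\hat e_1\|\le\|\psi\hat e\|$, and hence $\|\psi^{1/2}\hat e_1\|\ge\frac34\|\psi^{1/2}\hat e\|$. With $\psi=\frac14(1+|\omega|^2)^{-\gamma/2}$, we obtain $L'\gtrsim r^{-\gamma}M_0(r)$. The choices $r=r_0$ and $r=1/h$ give the claim for $L'$.

For $L$, (4.4) gives $L^{1/2}\gtrsim|I(e,v)|/\|v\|_{F_0}$ when $\|e\|_{F_0}=1$ and $0\neq v\in\mathscr O$. First let $2\gamma<\beta$, and keep the same $\psi$. Then $\|\psi\hat e\|\lesssim J_0(2\gamma)^{1/2}\lesssim h^\gamma$. Apply Lemma 3 with $r=\eta/h$, where $\eta$ is small. By (2.5), some unit $e\in\mathscr E_0$ has $\langle e,u\rangle_{F_0}\ge c\eta^s$.

Put $v=\chi(1-\Delta)^{\gamma/2}u$, where $\chi\in C_c^\infty(D)$ equals 1 near $Q$. The kernel of $(1-\Delta)^{\gamma/2}$ is smooth and rapidly decreasing away from the origin. So the part removed by $\chi$ is $O(\|u\|_{-s-1})=O(1/r)$ in every Schwartz seminorm. Therefore

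$$4I(e,v)\ge c\eta^s-C/r,\qquad\|v\|_{F_0}\lesssim r^\gamma,\qquad\|v\|_0\lesssim r^{s+\gamma}.$$

For small $h$ and $g$ vanishing on $X$, we have $\|g\|_{L^2(D)}\lesssim h^s\|g\|_s$. This follows by summing (5.3) below, which does not involve $F$. Thus $\sigma(v)\lesssim\eta^sr^\gamma$ by (2.5), and replacing $v$ by its projection on $\mathscr O$ changes $I(e,v)$ by $O(\eta^{s+\gamma})$. Fixing $\eta$ small gives $L\gtrsim h^{2\gamma}$ for small $h$.

Now let $2\gamma\ge\beta$, and take $\psi=\frac14 1\{R<|\omega|<R+1\}$. Choose unit errors $e$ with $\int_{|\omega|\le r_0}|\hat e|^2dF_0\gtrsim h^\beta$. Since $J_0(2\beta)\lesssim h^\beta$, the sequence $h^{-\beta/2}e$ is bounded in $H^{-s-\beta}$. So every subsequence has a further subsequence along which $h^{-\beta/2}\hat e$ converges locally uniformly to a nonzero entire function $V$. The analytic function $x\mapsto\int e^{i\omega\cdot x}\psi V\,dF_0$ is then nonzero at some $x\in D$. Taking $v$ to be the point mass at a site nearest to $x$ gives $|I(e,v)|\gtrsim h^{\beta/2}$ along this subsequence. Hence $\liminf h^{-\beta}L>0$. □

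## 5. Proof of Theorem 1

By Lemma 2, we must find how well $u_G$ can be predicted when $G$ is smooth on the scale $1/r$. We measure the local size of a distribution by

$$[u]_{x,\ell}=\sup\{(u,g):g\in C_c^\infty(B(x,\ell)),\ \|g\|_s\le1\}.$$

The following lemma contains the analytic part of the proof. It does not involve the design.

**Lemma 4.** *Assume (2.1) and (2.2). There are $k>0$, with $m=s+k$ an integer, and constants $r_1$ and $c_0\in(0,1)$ such that the following hold for $r\ge r_1$.*

*(a) If $\|G\|_{(r)}\le1$, there are numbers $n_J$, $J\in\mathbb Z^d$, with $\sum n_J^2\lesssim1$ and*

$$[u_G]_{x,\ell}^2\le n_J^2\,(r\ell)^d\mu(x,\ell)^\alpha$$

*whenever $x\in\bar D$, $rx\in J+[0,1)^d$ and $0<\ell\le1/r$.*

*(b) For each $x_0\in\bar D$ there is $G$, with $\|G\|_s\lesssim1$ and $\|G\|_{m+1}\lesssim r^{k+1}$, such that*

$$[u_G]_{x,\ell}^2\gtrsim(r\ell)^d\mu(x,\ell)^\alpha$$

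*for $x\in\bar D\cap B(x_0,c_0/r)$ and $0<\ell\le c_0/r$, in each of these cases: (i) $\rho(x)=0$; (ii) $\rho(x)\ge1/r$; (iii) $\alpha$ is not an even integer and $\ell\le\rho(x)/2$.*

We first deduce the theorem from the lemma.

*The upper bound.* Let $\Theta\ge1$ be a large constant, chosen below. If $3\Theta h>1/r$, then $\Phi(r)\asymp1$ and there is nothing to prove. Otherwise define, for $x\in\bar D$,

$$\ell(x)=\max_{y\in\bar D}\{\Theta d_X(y)-\tfrac12|x-y|\}.$$

This function is positive and $\frac12$-Lipschitz, and $\Theta d_X\le\ell\le\Theta h$. The inequality $\rho(y)\le\rho(x)+|x-y|$ shows that, for positive $\ell$ and $\ell'$,

$$\mu(x,\ell)\lesssim\mu(y,\ell')\qquad\text{whenever }\ell+|x-y|\lesssim\ell'.\tag{5.1}$$

Let $y$ attain the maximum defining $\ell(x)$. For $y'\in D\cap B(y,d_X(y)/2)$, we have $\ell(x)+|x-y'|\le5\Theta d_X(y')$, so $\mu(x,\ell(x))\lesssim\mu(y',d_X(y'))$. These $y'$ fill a fixed fraction of $B(x,3\Theta d_X(y))$, a ball of radius at most $1/r$. Thus, on $D\cap B(z,1/r)$, the function $\mu(x,\ell(x))$ is bounded by a constant times the Hardy–Littlewood maximal function of $\mu(\cdot,d_X)1_{D\cap B(z,2/r)}$. Since $\alpha>1$, the maximal theorem gives

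$$r^d\int_{D\cap B(z,1/r)}\mu(x,\ell(x))^\alpha\,dx\lesssim\Phi(r),\qquad z\in\bar D.\tag{5.2}$$

By Vitali's lemma, there are finitely many $x_i\in\bar D$, with $\ell_i=\ell(x_i)$, such that the balls $B(x_i,\ell_i/10)$ are disjoint and the balls $B(x_i,\ell_i/2)$ cover $\bar D$. Put $B_i=B(x_i,\ell_i)$. Intersecting $B_i$ have radii within a factor 3 of each other, so the $B_i$ have bounded overlap. Choose $\chi_i\in C_c^\infty(B_i)$ with $\sum\chi_i=1$ near $\bar D$ and $|\partial^\nu\chi_i|\lesssim\ell_i^{-|\nu|}$.

The set $B_i\cap D$ contains a ball of radius comparable to $\ell_i$, and $d_X\le2\ell_i/\Theta$ on it. If $\Theta$ is large, depending only on $D$ and $s$, it follows that $\sup_{B_i}|p|\lesssim\max_{X\cap B_i}|p|$ for polynomials $p$ of degree less than $s$.

We now argue as in Narcowich, Ward and Wendland (2005). Let $g\in H^s$ vanish on $X$, and let $|g|_i$ be its Sobolev seminorm of order $s$ on $B_i$. Rescale $B_i$ to the unit ball. By the Bramble–Hilbert lemma [Dupont and Scott (1980)], there is a polynomial $p$ of degree less than $s$ such that the full $H^s$ norm of $g-p$ is bounded by a constant times the seminorm of $g$. Since $s>d/2$, the same bound holds for $|p|=|g-p|$ at the sites, and hence for $p$ on the whole ball. Scaling back gives

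$$\ell_i^{-s}\|g\|_{L^2(B_i)}+\|\chi_ig\|_s\lesssim|g|_i,\qquad\sum_i|g|_i^2\lesssim\|g\|_s^2,\tag{5.3}$$

where the second inequality uses bounded overlap.

Let $\|G\|_{(r)}\le1$. Since $(u_G,g)=\sum_i(u_G,\chi_ig)$, it follows from (2.5), (5.3) and Lemma 4(a) that

$$\sigma(u_G)^2\lesssim\sum_i[u_G]^2_{x_i,\ell_i}\le\sum_Jn_J^2\sum_{i:\ rx_i\in J+[0,1)^d}(r\ell_i)^d\mu(x_i,\ell_i)^\alpha .$$

By (5.1), $\ell_i^d\mu(x_i,\ell_i)^\alpha\lesssim\int_{D\cap B_i}\mu(x,\ell(x))^\alpha dx$. So each inner sum is $O(\Phi(r))$, by bounded overlap and (5.2). Lemma 2(a) gives $M(r)\lesssim\Phi(r)$.

*The lower bounds.* Fix $x_0$, take $G$ from Lemma 4(b), and take $G'$ from Lemma 2(b). Then $\|G'\|_{(r)}\lesssim1/\lambda$. By Lemma 4(a), we can fix $\lambda$ so large that $u=u_G-u_{G'}$ still satisfies the lower bounds of Lemma 4(b).

Let $B(x_i,\ell_i)$ be any disjoint balls that avoid $X$ and to which Lemma 4(b) applies. In (2.5), take a finite sum of nearly extremal test functions for these balls, with weights $[u]_{x_i,\ell_i}$. Using (2.6), we obtain

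$$M(\lambda r)\gtrsim\sigma(u)^2\gtrsim\sum_i[u]^2_{x_i,\ell_i}\gtrsim\sum_i(r\ell_i)^d\mu(x_i,\ell_i)^\alpha .\tag{5.4}$$

Suppose $\alpha$ is not an even integer. To each $x\in D\cap B(x_0,c_0/r)$ outside $X$, assign the radius $\frac1{10}\min\{d_X(x),\rho(x),c_0/r\}$. Vitali's lemma gives disjoint balls $B(x_i,\ell_i)$ from this family whose fivefold enlargements cover all these points. On $B(x_i,5\ell_i)$, both $d_X$ and $\rho$ are within a factor 2 of their values at $x_i$. Also $\mu(x_i,d_X(x_i))\lesssim\mu(x_i,\ell_i)$. So case (iii) and (5.4) give

$$M(\lambda r)\gtrsim r^d\int_{D\cap B(x_0,c_0/r)}\mu(x,d_X(x))^\alpha\,dx .$$

A bounded number of such balls cover any set $D\cap B(z,1/r)$. Hence $M(\lambda r)\gtrsim\Phi(r)\asymp\Phi(\lambda r)$, which proves (2.4).

For arbitrary $\alpha$, apply the same argument to the points of a fixed closed cube $Q\subset D$, using case (ii), and average over $x_0$. This gives $M(\lambda r)\gtrsim\int_Q\min(1,rd_X)^\alpha dx$. Since $d_X\gtrsim N^{-1/d}$ on half of $Q$, we obtain the first term in (2.3).

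Finally, use case (i), with centers on $\partial D\setminus X$ and radii $\frac1{10}\min\{d_X(x),c_0/r\}$. Then (5.4) gives

$$M(\lambda r)\gtrsim\sum_i(r\ell_i)^d\gtrsim r^{d-1}\int_{\partial D\cap B(x_0,c_0/r)}\min(1,rd_X)\,dS .$$

Averaging over $x_0\in\partial D$ gives the second term in (2.3). □

*Proof of Lemma 4.* We rescale so that the wavelength $1/r$ becomes 1. Put $\Omega=rD$ and

$$u_r(y)=r^{-s-d/2}u(y/r),\qquad g^r(y)=r^{s-d/2}g(y/r).$$

Then $(u_r,g^r)=(u,g)$ and $\|u_r\|_{-s}\le\|u\|_{-s}$. For $\ell\le1/r$, Poincaré's inequality gives $[u]_{x,\ell}\asymp[u_r]_{rx,r\ell}$.

Let $\theta$ be a smooth even function with values in $[0,1]$, equal to 1 for $|\xi|\le1$ and to 0 for $|\xi|\ge2$. For $r>R$, let $A$ be the Fourier multiplier with symbol

$$a(\xi)=\theta(\xi)+\frac{1-\theta(\xi)}{(2\pi)^dr^\alpha f(r\xi)}.$$

By (2.1) and (2.2), $a$ is a positive elliptic symbol of order $2s$, uniformly in $r$. For $|\xi|\ge1$ it differs from $a_0=(2\pi)^{-d}/f_*$ by a symbol of order $2s-\varepsilon$, again uniformly. For $u\in\mathscr V$ and each integer $j\ge s$,

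$$\|\nabla^j\{A^{-1}u_r-(Ku)^r\}\|_{L^2(\Omega)}\lesssim\|u\|_{-s}.\tag{5.5}$$

Indeed, the two terms agree at frequencies $|\xi|>2$. The remaining part of $A^{-1}u_r$ is $O(\|u\|_{-s})$ in every Sobolev space. The part of $Ku$ with $R<|\omega|\le2r$ has $j$th derivatives of $L^2$ norm $O(r^{j-s}\|u\|_{-s})$. By Lemma 1, the part with $|\omega|\le R$ has derivatives bounded on $D$ by $O(\|u\|_{-s})$. Rescaling multiplies these last two norms by $r^{s-j}$.

Let $z\in\partial\Omega$ and let $r$ be large. After a rigid motion taking $z$ to 0, there is a map $\Psi(y',t)=(y',t+\varphi(y'))$ that identifies $\{t<0\}$ with $\Omega$ on the coordinate ball of radius 10. We may take $\varphi(0)=0$ and $|\nabla\varphi|\le1/10$, with all higher derivatives bounded uniformly in $z$ and $r$. The map $\Psi$ preserves Lebesgue measure and changes distances by a factor of at most $1.1$. By the change of variables formula for pseudodifferential operators [Kumano-go (1981), Chapter 2], $A$ in these coordinates satisfies the hypotheses of Lemma 5 in the Appendix, uniformly in $z$ and $r$. Take $m_0>d/2$ as in that lemma, and fix an integer $m\ge m_0+2s$.

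(a) Let $u=u_G$ and $W=A^{-1}u_r$. Then $\|W\|_s\lesssim1$. Since $Ku=G$ on $D$, (5.5) gives $\|\nabla^mW\|_{L^2(\Omega)}\lesssim1$. The domains $\Omega$ are uniformly Lipschitz, so $\|W\|_{H^m(\Omega)}\lesssim1$, and $W|_\Omega$ has an extension $H$ with $\|H\|_m\lesssim1$. Put $w=W-H$ and $\phi=-AH$. Then

$$u_r=Aw-\phi,\qquad w=0\text{ on }\Omega,\qquad Aw=\phi\text{ off }\bar\Omega,\qquad\|w\|_s+\|\phi\|_{m_0}\lesssim1 .$$

Let $\chi_J$ be translates of a fixed cutoff, with $\chi_J=1$ on $B(J,20+\sqrt d)$. Let $n_J$ be a large constant times

$$\|\chi_Jw\|_s+\|\chi_J\phi\|_{m_0}+\|(1+|\cdot-J|)^{-d}w\|_0 .$$

Then $\sum n_J^2\lesssim1$. Away from the origin, the kernel of $A$ and its derivatives decrease rapidly. So $A\{(1-\chi_J)w\}$ and its derivatives are $O(n_J)$ on $B(J,15+\sqrt d)$.

Write $y=rx$, $\ell'=r\ell$ and $\rho'=r\rho(x)$. If $\rho'<2$, apply Lemma 5(a) to $\chi_Jw$ at a boundary point nearest to $y$. If $\rho'\ge2$, use the decay of the kernel directly. We obtain

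$$[u_r]_{y,\ell'}\lesssim n_J\ell'^{d/2}\ \text{ if }\ell'>\rho'/2,\qquad
\sup_{B(y,\ell')}|u_r|\lesssim n_J(1+1/\rho')^s\ \text{ if }\ell'\le\rho'/2 .$$

In the first case $\mu(x,\ell)\ge\frac12$. In the second, use $\|g\|_{L^1}\lesssim\ell'^{s+d/2}\|g\|_s$ for $g$ supported in $B(y,\ell')$. This proves (a).

(b) For $z\in\partial\Omega$, take $w$ and $\phi$ from Lemma 5(b) with $m_1=m+1$, and transfer them by $\Psi$. Let $\chi$ equal 1 on the coordinate ball of radius 6 and be supported in that of radius 8. Then $\chi(Aw-\phi)$ is supported in $\bar\Omega$. Subtract a function with uniformly bounded derivatives, supported in a ball of radius $\frac12$ in $\Omega$ near $z$, so that the result $U$ has vanishing moments of order at most $s$. Then

$$U=Aw-\phi_1,\qquad\|\phi_1\|_{m+1}\lesssim1,\qquad\int|\hat U|^2|\xi|^{-2s}\,d\xi\lesssim1 .$$

Define $u\in\mathscr V$ by $u_r=U$. The last bound gives $\|u\|_{-s}\lesssim1$. On $\Omega$ we have $A^{-1}U=-A^{-1}\phi_1$, so (5.5) gives $\|Ku\|_{H^{m+1}(D)}\lesssim r^{k+1}$. The extension $G$ of $Ku|_D$ therefore has the required norms, and $u=u_G$.

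Since $\phi_1$ is bounded, Lemma 5(b) gives a constant $c_1\in(0,\frac14)$ with two properties. First, $[U]_{y,\ell'}\gtrsim\ell'^{d/2}$ for $y\in\partial\Omega\cap B(z,c_1)$ and $\ell'\le c_1$. Second, if $s$ is not an integer, then $|U(y)|\gtrsim\operatorname{dist}(y,\partial\Omega)^{-s}$ on $\Omega\cap B(z,c_1)$, where $U$ is continuous.

Take $c_0=c_1/8$. If $r\rho(x_0)\le c_1/2$, use this construction at a boundary point nearest to $rx_0$. The first property gives case (i). The second gives case (iii), on testing with a bump of one sign. Case (ii) does not occur.

If $r\rho(x_0)>c_1/2$, instead let $U$ be a translate of a fixed smooth function, supported in $B(rx_0,c_1/2)$, equal to 1 on $B(rx_0,c_1/4)$, and with the same vanishing moments. The bounds on $G$ follow as before. Now case (i) does not occur, $\mu(x,\ell)\lesssim\ell'$, and a bump gives $[U]_{y,\ell'}\gtrsim\ell'^{s+d/2}$. This proves (b). □

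## Appendix

This appendix proves the half-space estimates used in Lemma 4. The boundary behavior $t_+^s$ that appears here is well known for classical symbols [Eskin (1981), Grubb (2015)]. We give a direct proof because we need uniform constants and the general remainder allowed by (2.2).

Write $y=(y',t)$ and $B_j=B(0,j)$. If $d=1$, the variable $y'$ is absent. Let $s>1/2$, and let $A$ be a pseudodifferential operator that preserves real functions, with symbol $a(y,\xi)\in S^{2s}_{1,0}$ uniformly in $y\in\mathbb R^d$. Assume that, for $|\xi|\ge1$, $a-a_0$ satisfies the estimates of $S^{2s-2\kappa}_{1,0}$, where $a_0\ge c|\xi|^{2s}$ is even and homogeneous of degree $2s$ in $\xi$. By decreasing $\kappa>0$, we may take it irrational and less than $1/4$. The constants below depend on $A$ only through $c$ and the symbol bounds.

**Lemma 5.** *(a) There is $m_0$ with the following property. Suppose $w$ vanishes on $B_5\cap\{t<0\}$, $Aw=\phi$ on $B_5\cap\{t>0\}$, and $\|w\|_s+\|\phi\|_{m_0}\le1$. Then $|Aw(y)|\lesssim|t|^{-s}$ on $B_4\cap\{t<0\}$, and $[Aw]_{y,\ell}\lesssim\ell^{d/2}$ whenever $B(y,\ell)\subset B_4$.*

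*(b) For every $m_1>0$ there are $w$, supported in $B_5\cap\{t\ge0\}$, and $\phi$, with $Aw=\phi$ on $\{t>0\}$ and $\|w\|_s+\|\phi\|_{m_1}\lesssim1$, such that the following hold for $y\in B_1$ and a constant $c'>0$. If $t=0$ and $\ell\le c'$, then $[Aw]_{y,\ell}\gtrsim\ell^{d/2}$. If $s$ is not an integer and $-c'\le t<0$, then $|Aw(y)|\gtrsim|t|^{-s}$.*

*Proof.* Let $\mathscr H^\tau$ be the space of distributions that lie in $H^\tau$ together with all their derivatives in $y'$. Its topology is given by the Fourier weights $(1+|\xi'|)^j(1+|\xi_d|)^\tau$, $j\ge0$. Each membership statement below comes with a bound on the corresponding seminorms. We write the proof of (a) for $\phi\in H^\infty$. It has finitely many steps, each using a bounded number of derivatives, so a finite $m_0$ suffices.

We use three standard facts; for the first two see Lions and Magenes [(1972), Chapter 1, Section 11]. Multiplication by $1_{t>0}$ preserves $\mathscr H^\tau$ for $0\le\tau<\frac12$. If $\tau>\frac12$ and $\tau-\frac12$ is not an integer, it maps into $\mathscr H^\tau$ those elements of $\mathscr H^\tau$ whose $t$-derivatives of order less than $\tau-\frac12$ vanish at $t=0$. Elements of $\mathscr H^{1/2+\kappa}$ are bounded and Hölder continuous of order $\kappa$.

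Put $\Lambda_\pm=(1\pm\partial_t)^s$ and $p(y)=a_0(y,(0,\dots,0,1))$. The operators $\Lambda_\pm$ map $\mathscr H^\tau$ isomorphically onto $\mathscr H^{\tau-s}$. The operator $\Lambda_+$ and its inverse preserve support in $\{t\ge0\}$. The operator $\Lambda_-$ and its inverse preserve support in $\{t\le0\}$, so they act on restrictions to $\{t>0\}$.

Since $a_0$ is even and homogeneous, the symbol $a(y,\xi)-p(y)(1+\xi_d^2)^s$ and all its derivatives are $O\{(1+|\xi'|)^{2s}(1+|\xi_d|)^{2s-2\kappa}\}$. By the Calderón–Vaillancourt theorem, for every $\tau$,

$$A-p\Lambda_-\Lambda_+:\ \mathscr H^{s+\tau}\to\mathscr H^{-s+\tau+2\kappa}.\tag{A.1}$$

Consider functions of the form

$$z=\Lambda_+^{-1}\{b(y')e^{-t}1_{t>0}+v_1\},\tag{A.2}$$

where $b\in H^\infty(\mathbb R^{d-1})$ and $v_1\in\mathscr H^{1/2+\kappa}$ is supported in $\{t\ge0\}$. Such a $z$ lies in $\mathscr H^{s+1/2-\kappa}$. The kernel of $\Lambda_+^{-1}$ is $e^{-t}t_+^{s-1}/\Gamma(s)$. Together with (A.1), this gives

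$$z=\frac{b\,e^{-t}t_+^s}{\Gamma(s+1)}+O(t_+^{s+\kappa}),\qquad
Az=p\Lambda_-\{be^{-t}1_{t>0}+v_2\},\quad v_2\in\mathscr H^{1/2+\kappa}.\tag{A.3}$$

(a) We first show that $\chi w\in\mathscr H^s$ for every $\chi\in C_c^\infty(B_5)$. Suppose that all $y'$-derivatives of order at most $j$ of every such $\chi w$ lie in $H^s$, and let $z$ be one of order $j$. Commuting $A$ with $\chi$ lowers its order by one, and commuting it with a derivative uses up that derivative. So on $\{t>0\}$, $Az$ agrees with a distribution that lies in $H^{-s}$ together with its first $y'$-derivatives.

A difference quotient $z_\eta$ of $z$ in a $y'$-direction is supported in $\{t\ge0\}$ and bounded in $H^{s-1}$. On $\{t>0\}$, $Az_\eta$ agrees with a distribution bounded in $H^{-s}$. Gårding's inequality gives

$$\|z_\eta\|_s^2\lesssim|(Az_\eta,z_\eta)|+\|z_\eta\|_{s-1}^2\lesssim\|z_\eta\|_s+1,$$

which completes the induction.

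Next suppose that $\chi w\in\mathscr H^{s+\tau}$ for all such $\chi$, where $0\le\tau\le\frac12-\kappa$. On $\{t>0\}$ we have $A(\chi w)=\chi\phi+[A,\chi]w$, and the right side lies in $\mathscr H^{-s+\tau+1}$. By (A.1), $v=\Lambda_+(\chi w)$ agrees on $\{t>0\}$ with an element of $\mathscr H^{\tau+2\kappa}$. Since $v\in L^2$ vanishes for $t<0$, we may replace $\tau$ by $\min(\tau+2\kappa,\frac12-\kappa)$.

After finitely many steps $\tau=\frac12-\kappa$, and then $v$ agrees on $\{t>0\}$ with an element of $\mathscr H^{1/2+\kappa}$. Taking $b$ to be its trace at $t=0$, we see that $\chi w$ has the form (A.2).

Choose $\chi=1$ near $\bar B_4$. Then $A\{(1-\chi)w\}$ is bounded on $B_4$, so it suffices to treat $A(\chi w)$. The kernel of $A$ is $O(|y-x|^{-d-2s})$ off the diagonal, and $|\chi w(x)|\lesssim(x_d)_+^s$ by (A.3). Integration gives the pointwise bound.

For $g\in C_c^\infty(B(y,\ell))$, (A.3) gives $|(A(\chi w),g)|\lesssim\|\Lambda_+(pg)\|_{L^1}$. The integral over $B(y,3\ell)$ is $O(\ell^{d/2}\|g\|_s)$ by the Cauchy–Schwarz inequality. The kernel of $\Lambda_+$ is $O(|t|^{-1-s})$ off the origin, so the rest is $O(\ell^{-s}\|g\|_{L^1})=O(\ell^{d/2}\|g\|_s)$.

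(b) Choose $b\in C_c^\infty(\{|y'|<3\})$ equal to 1 for $|y'|\le2$, and let $w_0=\Lambda_+^{-1}(be^{-t}1_{t>0})$. On $\{t>0\}$, $be^{-t}$ is the restriction of an $H^\infty$ function. So by (A.3), $Aw_0$ agrees there with an element of $\mathscr H^{-s+1/2+\kappa}$.

Suppose $w_j$ has the form (A.2) with this $b$, and its support projects into a compact subset of $\{|y'|<3\}$. Suppose also that $Aw_j$ agrees on $\{t>0\}$ with $\phi_j\in\mathscr H^{-s+\tau}$, where $\tau=\frac12+(2j+1)\kappa$. Subtract from $\Lambda_-^{-1}(\phi_j/p)$ an $H^\infty$ function with the same traces at $t=0$, and multiply by $1_{t>0}$. This gives $v\in\mathscr H^\tau$, supported in $\{t\ge0\}$, such that $\phi_j-p\Lambda_-v$ agrees on $\{t>0\}$ with an $H^\infty$ function.

Let $\zeta\in C_c^\infty(\{|y'|<3\})$ equal 1 near the projection of the support of $w_j$, and put

$$w_{j+1}=w_j-\zeta\Lambda_+^{-1}v .$$

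We have $(1-\zeta)Aw_j\in H^\infty$ by pseudolocality, and $\zeta$ commutes with $\Lambda_\pm$. So (A.1) shows that $w_{j+1}$ has the same properties, with $\tau$ increased by $2\kappa$.

Stop when $\tau-s\ge m_1$. Multiply $w_j$ by a smooth function of $t$ that equals 1 for $t\le2$ and 0 for $t\ge3$, and call the result $w$. By interior elliptic regularity, $w_j-w\in H^{m_1+2s}$. Thus $w$ has the required support, $Aw$ agrees on $\{t>0\}$ with some $\phi\in H^{m_1}$, and $w$ still has the form (A.2).

Let $y\in B_1$ have $t=0$. The distribution $(-\partial_t)^s1_{t>0}$ is homogeneous and nonzero. So there is a fixed $g_0\in C_c^\infty(B_1)$ with $\int_{t>0}\partial_t^sg_0=1$. Put $g(x)=g_0((x-y)/\ell)/p(x)$, so that $\|g\|_s\lesssim\ell^{d/2-s}$. By (A.3),

$$\ell^{s-d}(Aw,g)=\int\{be^{-t}1_{t>0}+v_2\}(y+\ell x)\,(\ell+\partial_t)^sg_0(x)\,dx .$$

As $\ell\to0$, $(\ell+\partial_t)^sg_0$ converges to $\partial_t^sg_0$, whose integral is 0. These functions are supported in $|x'|\le1$ and are uniformly $O\{(1+|x_d|)^{-1-s}\}$. Since $v_2$ is bounded and Hölder continuous, the right side tends to 1 uniformly. This proves the first lower bound.

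Now let $y\in B_1$ have $t<0$. Let $k_0(y,\cdot)$ be the inverse Fourier transform of $a_0(y,\cdot)$, which is homogeneous of degree $-d-2s$. On bounded sets, the kernel of $A$ is $k_0(y,y-x)+O(|y-x|^{-d-2s+2\kappa})$. The first formula in (A.3) therefore gives

$$Aw(y)=\frac1{\Gamma(s+1)}\int_{x_d>0}k_0(y,y-x)\,x_d^s\,dx+O(|t|^{-s+\kappa}).$$

The integral of $k_0(y,\cdot)$ over the hyperplane at height $\tau\ne0$ is the one-dimensional inverse transform of $p(y)|\xi_d|^{2s}$, namely

$$-\pi^{-1}p(y)\,\Gamma(2s+1)\sin(\pi s)\,|\tau|^{-1-2s}.$$

Evaluating the remaining beta integral, we obtain

$$Aw(y)=-\pi^{-1}p(y)\,\Gamma(s)\sin(\pi s)\,|t|^{-s}+O(|t|^{-s+\kappa}).$$

The leading coefficient is nonzero exactly when $s$ is not an integer. This proves the second lower bound. □
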